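# A Short Proof that Three Methods Give the Same Sharp Rate of Convergence for Finite Homogeneous Birth-Death Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a homogeneous birth-death process with finitely many states and positive birth and death intensities. Zeifman, Satin, Kryukova, Razumchik, Kiseleva and Shilova showed that the logarithmic norm, a quadratic Lyapunov function and differential inequalities all give the exact rate of convergence of such a process. We give a short self-contained proof. The rate is defined as the first point at which one of finitely many polynomials vanishes. Their values there split the diagonal of the reduced intensity matrix, and all three bounds are read off from this splitting. Neither the Perron–Frobenius theorem nor the spectral theorem is needed. The Lyapunov identity is obtained with two sequences of coefficients, as in the original proof. We show that the version with one sequence, printed in the original statement, can fail.

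## 1. Introduction

Let $\{X(t),\ t\ge0\}$ be a homogeneous birth-death process on $\{0,1,\dots,S\}$, where $1\le S<\infty$, with positive birth intensities $\lambda_0,\dots,\lambda_{S-1}$ and positive death intensities $\mu_1,\dots,\mu_S$. These assumptions are in force everywhere except in Example 2.

Write $p_{ij}(t)$ for the transition probabilities and $\pi$ for the stationary distribution, which is determined by $\lambda_{k-1}\pi_{k-1}=\mu_k\pi_k$. The *decay parameter* $\alpha^*$ is the supremum of the numbers $r$ such that $p_{ij}(t)-\pi_j=O(e^{-rt})$ for all $i,j$.

Take two probability distributions $\mathbf p^*(t)$ and $\mathbf p^{**}(t)$ solving the forward Kolmogorov system, and put

$$u_k(t)=\sum_{j=k}^S\bigl(p_j^*(t)-p_j^{**}(t)\bigr).$$

Then $u_0=u_{S+1}=0$ and $p_j^*-p_j^{**}=u_j-u_{j+1}$. The Kolmogorov equations give $\frac{d}{dt}\sum_{j\ge k}p_j=\lambda_{k-1}p_{k-1}-\mu_kp_k$. Hence, with $q_k=\lambda_{k-1}+\mu_k$,

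$$\frac{du_k}{dt}=\lambda_{k-1}u_{k-1}-q_ku_k+\mu_ku_{k+1},\qquad 1\le k\le S. \tag{1}$$

Following [1], we denote the matrix of this system, the transformed reduced intensity matrix, by $B^*$. Given non-zero weights $d_1,\dots,d_S$, put $D=\operatorname{diag}(d_1,\dots,d_S)$ and $\mathbf w=D\mathbf u$. Then

$$\frac{d}{dt}\mathbf w(t)=B^{**}\mathbf w(t),\qquad B^{**}=DB^*D^{-1}. \tag{2}$$

Three ways of estimating the solutions of (2) are studied in [1]: the *logarithmic norm*, *Lyapunov functions* and *differential inequalities*. The theorem announced in the abstract of [1] says that, for the processes considered here, each method with suitable weights gives the exact rate $\alpha^*$. It consists of Theorems 3 and 4 of [1] and the remark after Theorem 6 there. These three parts are Theorems 1, 2 and 3 below.

The indexing of the coefficients in [1, Theorem 4] needs a correction, explained in Section 4. The bounds of [1] for inhomogeneous chains and for batch transitions are not part of this theorem, and we do not reprove them.

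The existence of optimal weights has a long history. It is contained in the work of van Doorn, Zeifman and Panfilova [2], and it is closely tied to M.-F. Chen's variational formula for the spectral gap [3]. In [1] and [4] the weights for the logarithmic norm come from the Perron–Frobenius theorem. The Lyapunov identity is obtained in [1] by a separate argument: squares are completed repeatedly, in both directions, while a trial rate is adjusted along a sequence of nested segments.

Two other papers are close to our argument. G.-Y. Chen and Saloff-Coste [5] compute the spectral gap from a recursion containing a trial eigenvalue, which they analyse through the Rayleigh quotient and the interlacing of zeros of determinants. Chafaï and Joulin [6] use a Feynman–Kac representation to derive both Wasserstein and $L^2$ bounds from a given sequence of weights. Our numbers $a_k^2$ and $b_k^2$ are, up to indexing, the intensities of their modified process.

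The ingredients of our proof are classical. The sign argument in Lemma 1 is the basic property of Sturm sequences, familiar from orthogonal polynomials [7]. Obtaining a sum of squares from a positive solution is the Jacobi, or ground state, transformation.

Our contribution is to reduce the whole theorem to a single use of this sign argument. It replaces both the Perron–Frobenius theorem and the nested segments, and it requires no interlacing, determinants or variational principle. The rate and the weights are found from the continuity of polynomials in one variable, and no result of the cited papers is used.

Section 2 contains the splitting of the diagonal of $B^*$. Sections 3, 4 and 5 apply it to the three methods in turn, and Section 6 sums up. The two examples explain the form of the statements and are not needed in the proofs.

## 2. Explicit splitting of the reduced intensity matrix

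By (1), the matrix $B^{**}$ is tridiagonal, with entries

$$b^{**}_{kk}=-q_k,\qquad b^{**}_{k+1,k}=\lambda_k\frac{d_{k+1}}{d_k},\qquad b^{**}_{k,k+1}=\mu_k\frac{d_k}{d_{k+1}}. \tag{3}$$

To treat the end points uniformly, we give the otherwise unused symbols $\mu_0$ and $\lambda_S$ the value $1$.

**Lemma 1.** *There exist $\beta^*>0$ and $h_1,\dots,h_S>0$ such that, with $h_0=h_{S+1}=0$,*

$$\mu_{k-1}h_{k-1}+\lambda_kh_{k+1}=(q_k-\beta^*)h_k,\qquad 1\le k\le S. \tag{4}$$

**Proof.** Define polynomials by $P_0=0$, $P_1=1$ and

$$\lambda_kP_{k+1}(x)=(q_k-x)P_k(x)-\mu_{k-1}P_{k-1}(x),\qquad 1\le k\le S.$$

For $k\ge1$ the leading term of $P_k$ is a positive multiple of $(-x)^{k-1}$, so $P_1,\dots,P_{S+1}$ are all positive near $-\infty$. Let $\beta^*$ be the least real number at which one of them vanishes. It exists because they have finitely many zeros and $P_2(q_1)=0$. The numbers $h_k=P_k(\beta^*)$ satisfy (4), and they are non-negative by continuity.

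Let $k\ge2$ be the first index with $h_k=0$. If $k\le S$, then (4) gives $\lambda_kh_{k+1}=-\mu_{k-1}h_{k-1}<0$, which is impossible. Thus $k=S+1$, that is, $h_1,\dots,h_S>0$ and $h_{S+1}=0$.

Adding the equations (4) gives $\beta^*\sum_{k=1}^Sh_k=\lambda_0h_1+\mu_Sh_S$, so $\beta^*>0$. ∎

From now on $\beta^*$ and $h_k$ are the numbers just constructed. Put

$$a_k=\sqrt{\lambda_k\frac{h_{k+1}}{h_k}},\qquad b_k=\sqrt{\mu_k\frac{h_k}{h_{k+1}}},\qquad 1\le k\le S-1, \tag{5}$$

and $a_S=b_0=0$. Dividing (4) by $h_k$, we obtain the splitting

$$q_k=\beta^*+a_k^2+b_{k-1}^2,\qquad 1\le k\le S. \tag{6}$$

## 3. The sharp bound using the logarithmic norm

Let $\|\cdot\|_1$ denote the $l_1$-norm of a vector and the induced norm of a matrix, which is the largest absolute column sum. The logarithmic norm of a matrix $M$ is

$$\gamma(M)=\lim_{\varepsilon\downarrow0}\frac{\|I+\varepsilon M\|_1-1}{\varepsilon}.$$

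Let $-\alpha_k$ be the sum of the $k$th column of $B^{**}$, and put $\alpha=\min_k\alpha_k$ and $\beta=\max_k\alpha_k$.

**Theorem 1.** *Let $X(t)$ be a finite homogeneous birth-death process with positive intensities, and let $d_k=h_k$. Then $\alpha=\beta=\alpha^*=\beta^*$ and $\gamma(B^{**})=-\beta^*$. Every solution of (2) satisfies*

$$\|\mathbf w(t)\|_1\le e^{-\beta^*t}\|\mathbf w(0)\|_1,\qquad t\ge0, \tag{7}$$

*with equality if the coordinates of $\mathbf w(0)$ are non-negative.*

**Proof.** By (3) and (5), the $k$th column of $B^{**}$ has $-q_k$ on the diagonal, $b_{k-1}^2$ above it and $a_k^2$ below it. By (6) its sum is $-\beta^*$, so $\alpha=\beta=\beta^*$.

For small $\varepsilon>0$ the matrix $I+\varepsilon B^{**}$ is therefore non-negative, with all column sums equal to $1-\varepsilon\beta^*$. This gives $\gamma(B^{**})=-\beta^*$. It also shows that $e^{tB^{**}}=\lim_n(I+tB^{**}/n)^n$ is non-negative, with all column sums equal to $e^{-\beta^*t}$. This proves (7) and the case of equality.

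Now take $\mathbf p^{**}=\pi$ and start $\mathbf p^*$ in state $i$. By (7), $p_{ij}(t)-\pi_j=u_j(t)-u_{j+1}(t)=O(e^{-\beta^*t})$, so $\alpha^*\ge\beta^*$. For $i=S$ we have $u_k(0)=\pi_0+\dots+\pi_{k-1}>0$ for $1\le k\le S$. Then (7) is an equality with non-zero sides, so $\alpha^*\le\beta^*$. ∎

Since all norms on $\mathbb R^S$ are equivalent, the case of equality also shows that no other norm or choice of weights can give a rate larger than $\beta^*$.

## 4. The sharp bound using a Lyapunov function

For a solution of (2) put $V(t)=\|\mathbf w(t)\|_2^2=\sum_{k=1}^Sw_k^2(t)$.

**Theorem 2.** *Let $X(t)$ be a finite homogeneous birth-death process with positive intensities, and let $d_1=1$, $d_{k+1}=d_k\sqrt{\mu_k/\lambda_k}$. Then, with $\beta^*=\alpha^*>0$ and the positive numbers (5), every solution of (2) satisfies*

$$\frac{dV}{dt}=-2\beta^*\sum_{k=1}^Sw_k^2-2\sum_{k=1}^{S-1}(a_kw_k-b_kw_{k+1})^2. \tag{8}$$

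*Consequently $\|\mathbf w(t)\|_2\le e^{-\beta^*t}\|\mathbf w(0)\|_2$ for $t\ge0$. Equality holds if $a_kw_k(0)=b_kw_{k+1}(0)$ for $1\le k\le S-1$.*

**Proof.** For these weights (3) gives $b^{**}_{k,k+1}=b^{**}_{k+1,k}=\sqrt{\lambda_k\mu_k}=a_kb_k$. Hence

$$-\frac12\frac{dV}{dt}=\sum_{k=1}^Sq_kw_k^2-2\sum_{k=1}^{S-1}a_kb_kw_kw_{k+1}.$$

Substituting (6) gives (8). Thus $e^{2\beta^*t}V(t)$ is non-increasing, which is the stated bound.

If a vector $\mathbf v$ satisfies $a_kv_k=b_kv_{k+1}$ for $1\le k\le S-1$, then

$$(B^{**}\mathbf v)_k=(b_{k-1}^2-q_k+a_k^2)v_k=-\beta^*v_k,\qquad 1\le k\le S.$$

So the solution starting at $\mathbf v$ is $e^{-\beta^*t}\mathbf v$, and equality holds. ∎

The squares constructed in the proof of [1, Theorem 4] have the form appearing in (8), with the same weights $d_k$. For these weights there is only one identity of this form with positive $a_k,b_k$. Indeed, the $S-1$ squares vanish together at some non-zero vector, so $\beta^*$ must be the minimum of $-\mathbf w^TB^{**}\mathbf w$ on the unit sphere. Comparing coefficients then determines $a_1,b_1,a_2,\dots$ in turn. Thus (8) is exactly the identity which that proof constructs.

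In the statement of [1, Theorem 4], however, the squares are printed in the form $(c_kw_k-c_{k+1}w_{k+1})^2$, with a single sequence of constants. This cannot be achieved in general, whatever the weights.

**Example 1.** Let $S=3$ and $\lambda_1=\mu_1=3$, and let all other intensities be $1$. Suppose that for some positive weights, some $r>0$ and some real $c_1,c_2,c_3$ we have

$$-\frac12\frac{dV}{dt}=rV+(c_1w_1-c_2w_2)^2+(c_2w_2-c_3w_3)^2.$$

The vectors $\mathbf w(0)$ arising from pairs of distributions fill a neighbourhood of the origin, so we may compare coefficients. By (3), those of $w_1^2$, $w_2^2$ and $w_1w_2$ give

$$r+c_1^2=4,\qquad r+2c_2^2=4,\qquad 2c_1c_2=3\Bigl(\frac{d_1}{d_2}+\frac{d_2}{d_1}\Bigr)\ge6.$$

Hence $9\le c_1^2c_2^2<8$, a contradiction.

## 5. The sharp bound using differential inequalities

The third method works on time intervals where no coordinate of $\mathbf u(t)$ changes sign. On such an interval each $d_k$ is given the sign of $u_k$, and the derivative of $\sum_kd_ku_k$ is estimated through the column sums of $B^{**}$. The resulting rate is the worst one over all combinations of signs.

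**Theorem 3.** *Let $X(t)$ be a finite homogeneous birth-death process with positive intensities, and let $d_k=\sigma_kh_k$ with arbitrary $\sigma_k\in\{-1,1\}$. Then every column sum of $B^{**}$ is at most $-\beta^*$, with equality if all the signs agree. For every solution of (1), the function $N(t)=\sum_kh_k|u_k(t)|$ satisfies $N'\le-\beta^*N$ inside each interval of fixed signs. These inequalities integrate to the sharp bound (7).*

**Proof.** For $d_k=h_k$ the off-diagonal entries of $B^{**}$ are non-negative and the column sums equal $-\beta^*$. By (3), inserting the signs only multiplies the entries $(k,k+1)$ and $(k+1,k)$ by $\sigma_k\sigma_{k+1}$. This cannot increase a column sum, and it changes nothing if the signs agree.

On an interval where $\sigma_ku_k\ge0$ for all $k$, we have $w_k=h_k|u_k|\ge0$. Therefore $N'=-\sum_k\alpha_kw_k\le-\beta^*N$ there. The functions $u_k$ are analytic, so $[0,t]$ is a finite union of such intervals. Since $N$ is continuous, $N(t)\le e^{-\beta^*t}N(0)$, which is (7). ∎

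The last step uses the fact that $|d_k|$ does not depend on the signs, so that the same function $N$ serves on all intervals. The general statement [1, Theorem 6] allows $|d_k|$ to depend on the signs. A constant factor may then be lost at every change of sign, and the conclusion can fail.

**Example 2.** Consider the chain $0\to1\to\dots\to5\to0$ with unit intensities. Here $u_k'=u_{k-1}-u_k-u_5$ for $1\le k\le5$. The column sums of $B^{**}$ are $-1+d_{k+1}/d_k$ for $k<5$ and $-1-(d_1+\dots+d_5)/d_5$ for $k=5$.

Given a combination of signs, divide the indices into maximal blocks of equal sign. As in [1, Section 5], give $|d_k|$ the values $4^{-1},\dots,4^{-5}$, taking the blocks from last to first and each block from left to right. Then each ratio $d_{k+1}/d_k$ is either $1/4$ or negative, and $d_1+\dots+d_5$ has the sign of $d_5$. So all column sums are at most $-3/4$, for every combination of signs.

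However, the intensity matrix has the eigenvalue $e^{i\pi/3}-1$, whose real part is $-1/2$. Hence no bound of order $e^{-3t/4}$ holds for all initial distributions.

## 6. Conclusion

For a finite homogeneous birth-death process with positive intensities, the three methods agree because each is a reading of the relation $q_k=\beta^*+a_k^2+b_{k-1}^2$. As a column sum, it gives the logarithmic norm and the differential inequalities. As the coefficient of $w_k^2$, it gives the Lyapunov identity. The relation itself comes from increasing $x$ in a three-term recurrence until one of the polynomials first vanishes.
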